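# How Small Can the Lindblad Residual Be? Convergence Rates of Quantum-Classical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent variational solver for Lindblad master equations purifies the density matrix with a quantum circuit whose angles are generated by a network of $n$ tanh neurons. We ask how fast its best attainable error decreases with $n$, when the circuit, the ancillas and the weights are all chosen freely. The answer is governed by the rate $\Gamma$ at which the jump operators carry probability out of the support of the initial state. If $\Gamma>0$, the optimal trace-distance error is asymptotic to $\Gamma^2/n^2$ and the optimal integrated squared residual to $8\Gamma^3/(3n^2)$. If the rank of the state never increases, convergence is at least exponential. In the remaining case the optimal error lies between $e^{-Cn\log n}$ and $e^{-cn/\log n}$. This last rate is much faster than the root-exponential rate familiar from rational approximation of fractional powers. We prove that no bounded rational activation can do better than $e^{-C\sqrt n}$ there, whatever the circuit.

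## 1 Introduction

Markovian open quantum systems evolve according to the Gorini–Kossakowski–Sudarshan–Lindblad equation [1, 2]. Residual minimization with parameterized circuits offers a variational route to such differential equations [3]. Florencio, Guerrero and Romera [4] combine it with a purification ansatz, in which a classical neural network (CNN) supplies the time-dependent angles of a quantum neural network (QNN). They bound the covering number of this model and recommend adding classical parameters before adding qubits. Their experiments show the error falling as the network grows, but no convergence rate is given.

The theory of unitary dilations points to a difficulty at the initial time. A smooth unitary evolution leaves a subspace quadratically in time, which is the origin of the Zeno effect [5], whereas dissipation can do so linearly. Dive, Mintert and Burgarth [6] constructed finite-dimensional dilations of Lindblad semigroups and found that their Hamiltonians diverge at $t=0$; see also [7]. Vom Ende [8] proved that analytic dilations nevertheless approximate any Lipschitz dynamics on a finite interval. These works do not determine how many parameters an approximation needs.

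Classical approximation theory does not settle the matter either. Shallow networks approximate analytic functions geometrically fast when their outer coefficients are free [9], but in [4] all outer coefficients equal one. Equal-weight sums have been studied with complex frequencies [10] and in the theory of designs [11]. Moreover, purification can introduce half-integer powers of $t$. For these, Newman [12] and Stahl [13] showed that rational approximation converges only root-exponentially in the degree. Deep compositions are more economical in parameters [14], but our network has a single hidden layer.

In this work we study the optimal error of the ansatz of [4] for every finite-dimensional Lindbladian and every initial state. There are three regimes, distinguished by an explicit leakage function. For immediate leakage we find the exact asymptotics, including the constants. For delayed leakage we find the rate up to logarithmic factors in the exponent. Without leakage we prove exponential convergence. All lower bounds hold for arbitrary circuits and any number of ancillas.

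The delayed regime is the least expected. Our construction there never approximates the singular amplitude $t^{3/2}$. It approximates the probability directly by a short sum of squares, and stores the terms in orthogonal ancilla states. The underlying dyadic identity is classical in spirit. It is related to Hurwitz-type proofs of the arithmetic–geometric inequality [15] and to the repeated square roots used for logarithms in [16]. Much of our work consists in realizing it with unit-weight neurons and rotation gates.

## 2 The Best Residual Attainable by a QNN Composed with a CNN

Consider $K_S$ qubits, an initial state $\rho_0$, and the solution $\rho(t)$ on $[0,T]$ of

$$\dot\rho=\mathcal L(\rho)=G\rho+\rho G^\dagger+\sum_kL_k\rho L_k^\dagger,\qquad G=-iH-\tfrac12\sum_kL_k^\dagger L_k .\tag{1}$$

A *model* consists of $K_A$ ancilla qubits, a circuit and a family of angles,

$$U(\theta)=V_Ne^{-i\theta_NP_N/2}\cdots V_1e^{-i\theta_1P_1/2}V_0,\qquad \theta_j(t)=\theta_{0,j}+t\sum_{\alpha=1}^{n_j}\tanh(w_{j\alpha}t+b_{j\alpha}).\tag{2}$$

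Its output is $\sigma(t)=\mathrm{Tr}_A\big[U(\theta(t))|0\rangle\langle0|U(\theta(t))^{-1}\big]$. The $P_j$ are Pauli operators. The $V_j$ are constant unitaries, which can be compiled into CNOT gates and constant rotations. By changing the $V_j$, we may take $P_j$ to be any traceless Hermitian involution.

The model has $n=\sum_jn_j$ neurons, that is, $n_w=2n$ classical parameters in the notation of [4]. We call $w_{j\alpha}$ a *slope*, and a sum of neurons a *network*. Since tanh is odd, the negative of a neuron is a neuron. We also count the constants $\pm1$ as neurons, because they are $C^1$ limits of neurons.

Define

$$E(\sigma)=\max_{0\le t\le T}\tfrac12\|\sigma(t)-\rho(t)\|_1,\qquad R(\sigma)=\int_0^T\|\dot\sigma-\mathcal L(\sigma)\|_1^2\,dt .$$

Let $E_n$ and $R_n$ be their infima over all models with at most $n$ neurons and $\sigma(0)=\rho_0$.

With all Pauli strings as witnesses, the cost function of [4] is $\mathcal C=2^{K_S}\|X\|_2^2$, where $X=\dot\sigma-\mathcal L(\sigma)$. As $X$ is traceless and Hermitian, $\|X\|_1^2\le\mathcal C\le2^{K_S-1}\|X\|_1^2$. Thus $R$ equals the integrated cost for one qubit, and is equivalent to it in general. Duhamel's formula and trace-norm contractivity give

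$$4E(\sigma)^2\le T\,R(\sigma).\tag{3}$$

Throughout, $c,C>0$ may depend on $\mathcal L,\rho_0,T$, but not on $n$ or on the model. Two elementary estimates follow by differentiating (2).

First, along a segment from $\theta$ to $\theta'$, the purified vector moves by at most $|\theta-\theta'|_1/2$. The $j$-th derivative of the state along the segment has trace norm at most $|\theta-\theta'|_1^j$.

Second, put $\|f\|_*=\|(tf)'\|_{L^2(0,T)}$. In a circuit with a bounded number of rotations, replacing angles $\theta_{0,j}+tf_j$ by $\theta_{0,j}+t\mathcal N_j$ changes the output in $H^1(0,T)$ by at most

$$C\big(1+\max_j\|f_j\|_*\big)\max_j\|f_j-\mathcal N_j\|_* .\tag{4}$$

Both $E$ and $\sqrt R$ are Lipschitz with respect to the $H^1$ norm.

### 2.1 Leakage and analytic purifications

Let $Q$ be the projector onto $\ker\rho_0$, and set

$$L_k(t)=e^{-tG}L_ke^{tG},\qquad \ell(t)=\sum_k\|QL_k(t)\rho_0^{1/2}\|_2^2,\qquad\Gamma=\ell(0).\tag{5}$$

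We say that leakage is *immediate* if $\Gamma>0$, *delayed* if $\Gamma=0$ but $\ell\not\equiv0$, and *absent* if $\ell\equiv0$.

As in [6], we use Rellich's theorem [17, Ch. II, §6], by which an analytic curve of Hermitian matrices has analytic eigenvalues and analytic orthonormal eigenvectors. Write $\rho(t)=\sum_iq_i(t)|u_i(t)\rangle\langle u_i(t)|$, discarding the eigenvalues that vanish identically. For $t\ge s\ge0$ we have $\rho(t)\ge e^{(t-s)G}\rho(s)e^{(t-s)G^\dagger}$, so the rank cannot decrease. Hence $q_i(t)>0$ for all $t>0$.

**Lemma 1.**

*(i) The purification $\psi(s)=\sum_i\sqrt{q_i(s^2)}\,u_i(s^2)\otimes|i\rangle$ of $\rho(s^2)$ is analytic on $[0,\sqrt T]$. It satisfies $\|\psi'(0)\|^2=\sum_{q_i(0)=0}q_i'(0)=\Gamma$ and $\mathrm{Tr}_A|\psi'(0)\rangle\langle\psi(0)|=0$.*

*(ii) If leakage is absent, the rank is constant and $\psi(\sqrt t)$ is analytic in $t\in[0,T]$.*

*(iii) Otherwise, put $\Pi(t)=e^{-tG^\dagger}Qe^{-tG}$. Then the entire function $g(t)=\mathrm{Tr}\,\Pi(t)e^{t\mathcal L}\rho_0$ equals $g_0t^\nu+O(t^{\nu+1})$, with $g_0>0$ and $\nu$ odd.*

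*Proof.* (i) Each $q_i(s^2)$ is positive for $s>0$ and has even order at $0$, which gives analyticity. Only eigenvalues with a simple zero at $0$ contribute to $\psi'(0)$, and their ancilla labels do not occur in $\psi(0)$. Finally, $\sum_{q_i(0)=0}q_i'(0)=\mathrm{Tr}\,Q\dot\rho(0)=\Gamma$.

(ii) The matrix $\tilde\rho=e^{-tG}\rho\, e^{-tG^\dagger}$ solves $\dot{\tilde\rho}=\sum_kL_k(t)\tilde\rho L_k(t)^\dagger$. If $\ell\equiv0$, every $L_k(t)$ preserves the support of $\rho_0$. The rank therefore stays constant, and all $q_i(0)$ are positive.

(iii) Since $\ell\ge0$ on $\mathbb R$, its order at $0$ is an even number $\nu-1$. Consequently $QL_k(t)(I-Q)=O(t^{(\nu-1)/2})$. In the Dyson series for $g=\mathrm{Tr}\,Q\tilde\rho$, the one-jump term is $\int_0^t\ell$. A product of $r$ jumps between $Q$ and $I-Q$ is a sum of $r$ products, each containing a factor $QL_k(\cdot)(I-Q)$. The $r$-jump term is thus at most $r^2C^rt^{\nu-1+r}/r!$. The terms with $r\ge2$ sum to $O(t^{\nu+1})$. ∎

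**Lemma 2.** *An analytic curve of unit vectors $\phi(s)$ on a compact interval equals, up to phase, $U(\theta(s))|0\rangle$ with analytic angles. The number of rotations depends only on the number of qubits. If $\phi'(0)=0$, then $\theta'(0)=0$.*

*Proof.* Orthogonality to a complex vector is a condition of real codimension two. Hence, in almost every orthonormal basis, no coordinate of $\phi(s)$ ever vanishes. The phases of the coordinates and the hyperspherical angles of their moduli are then locally analytic functions of $\phi$, and they continue along the interval.

These quantities prepare $\phi$ through a fixed sequence of gates $e^{-i\vartheta X}$. Diagonalize each $X$ and expand it in $\sigma_z$ strings. Up to phase, the gate becomes a product of rotations of the form used in (2), with angles proportional to $\vartheta$. ∎

## 3 Convergence Rates and the Newman Barrier

We begin by recalling four known facts.

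**Property 1** (Kane [11, Theorem 4]). *Let $X$ be a path-connected space with a Borel probability measure. Let $V$ be an $M$-dimensional space of bounded continuous real functions of mean zero, with $M\ge1$, and suppose $\sup f\le K|\inf f|$ for all $f\in V$. For every integer $N>(M-1)(K+1)$, there are $x_1,\dots,x_N\in X$ with $\sum_if(x_i)=0$ for all $f\in V$.*

We use it in the following form. Let $X=-X\subset\mathbb R^M$ be bounded and path-connected. Let $x=\int_Xz\,d\mu(z)$, where $\mu$ is a signed measure of total variation at most $A$. *Then $x$ is a sum of $N=\lfloor2A\rfloor+4M$ points of $X$.* Indeed, by symmetry $x/N$ is the barycentre of a probability measure on $X$. Every linear form $\xi$ satisfies $|\xi(x/N)|\le\frac12\sup_X\xi$. So Property 1 applies to the functions $\xi-\xi(x/N)$ with $K=3$.

**Property 2** (Markov; Eneström–Kakeya [18]). *A real polynomial of degree at most $M$ satisfies $|P'(0)|\le(2M^2/\beta)\max_{[0,\beta]}|P|$. A polynomial with positive coefficients $a_i$ has no zeros in $|z|<\min_i a_i/a_{i+1}$.*

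**Property 3** (two-constants theorem [19]). *There is an absolute constant $\omega>0$ with the following property. If $D$ is holomorphic and $|D|\le1$ in $|t|<r/4$, then $|D(-r/8)|\le\max_{[r/16,r/8]}|D|^\omega$.*

**Property 4** (Newman [12]). *A nonzero rational function $D$ satisfies $\int_{t_0}^{t_1}\log|D(-t)/D(t)|\,dt/t\le\pi^2\deg D$ for all $0<t_0<t_1$.*

Indeed, each zero or pole contributes at most $\int_0^\infty\log|(t+1)/(t-1)|\,dt/t=\pi^2/2$.

With these facts we can prove the main result. A *fixed circuit* means one that does not depend on $n$, has $K_A=K_S$, and has a number of rotations bounded in terms of $K_S$ alone.

**Theorem 1.**

*(a) If leakage is immediate, then*

$$\lim_{n\to\infty}n^2E_n=\Gamma^2,\qquad\lim_{n\to\infty}n^2R_n=\tfrac83\,\Gamma^3 .$$

*Both limits are attained simultaneously with a fixed circuit.*

*(b) If leakage is delayed, then for all large $n$,*

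$$e^{-Cn\log n}\le E_n,\ R_n\le e^{-cn/\log n}.$$

*The upper bound uses $O(\log n)$ ancilla qubits. A fixed circuit achieves $e^{-c\sqrt n}$.*

*(c) If leakage is absent, then $E_n,R_n\le e^{-cn}$ for all large $n$, with a fixed circuit and slopes $O(n)$.*

All the upper bounds rely on the following approximation lemma.

**Lemma 3.** *Let $m\ge1$ be an integer.*

*(i) Let $f(t)=\int_{[0,\infty)}e^{-\lambda(t+a)}d\mu(\lambda)$, where $a\ge0$ and $\mu$ is real with total variation at most $A$. Put $r=\min\{m,\lceil\log_2(1+T/a)\rceil\}$, so that $r=m$ if $a=0$. Then some network $\mathcal N$ with at most $18A+4mr$ neurons satisfies $\|f-\mathcal N\|_*\le C(A+m^2)(3/4)^m$. Here $C$ depends only on $T$.*

*(ii) If $f$ is real-analytic on $[0,T]$, then $O(m)$ neurons with slopes $O(m)$ give $\|f-\mathcal N\|_*=O(e^{-cm})$.*

*(iii) If $f(t)=\Phi(\sqrt t)$ with $\Phi$ real-analytic on $[0,\sqrt T]$, then $O(m^2)$ neurons give $\|f-\mathcal N\|_*=O(e^{-cm})$.*

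*In (ii) and (iii) the constants depend on $f$.*

*Proof.* (i) Consider the space of absolutely summable power series in $y$ without constant term. The linear map $y^k\mapsto y^k/(1+y^k/3)$ differs from the identity by an operator of norm $1/2$. Hence

$$y=\sum_{k\ge1}c_k\frac{y^k}{1+y^k/3}\quad(|y|\le1),\qquad\sum_k|c_k|\le2 .$$

Let $b_0=\frac12\log3$, so that $\tanh b_0=1/2$. For $y=e^{-x}$ we have

$$\frac{y}{1+y/3}=3\tanh b_0-\tfrac32\tanh(x/2+b_0).$$

Thus $f$ is an integral, of total variation at most $9A$, over the family

$$\{\pm\tanh(w(t+a)+b_0):w\ge0\}\cup\{\tanh b:|b|\le b_0\}.$$

This family is symmetric and path-connected. Its members are holomorphic and bounded by $2$ in $\mathrm{Re}\,t>-a$.

Let $t_j=-a+2^{-j}(T+a)$. Apply Property 1 to the vector of derivatives of order less than $m$ at $t_0,\dots,t_{r-1}$. We obtain a network of the stated size such that $D=f-\mathcal N$ vanishes to order $m$ at these points. In the half-plane, $|D|\le B:=C(A+m^2)$.

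The Schwarz lemma gives $|D|\le B(3/4)^m$ for $|t-t_j|\le\frac34(t_j+a)$. Cauchy's estimate then gives

$$|D|+(t+a)|D'|\le CB(3/4)^m\quad\text{on }[t_{j+1},t_j].$$

These intervals cover $[0,T]$, except possibly for a subset of $[0,2^{-m}T]$, where $|D|+t|D'|\le2B$. This proves (i).

For fixed $a>0$, the same argument uses $O(m)$ neurons and gives an exponentially small error in $C^1[0,T]$. In that case, neurons of slope greater than $m$ can be replaced by constants at exponentially small cost.

(ii), (iii) For small $\delta>0$, apply Cauchy's formula on the rectangle $[-\delta,T+\delta]+i[-\delta,\delta]$. In case (iii), slit the rectangle along $[-\delta,0]$. The formula splits $f$ into the following contributions, each real by symmetry.

*Vertical sides.* On the left side, write $1/(t-z)=\int_0^\infty e^{-\lambda(t-z)}d\lambda$. The contribution has the form (i) with $a=\delta/2$. The right side is treated by the reflection $t\mapsto T-t$, using the $C^1$ estimate.

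*The slit.* It contributes $\int_0^\delta j(u)(t+u)^{-1}du$ with $j(u)=O(\sqrt u)$. This has the form (i) with $a=0$ and $A=\int_0^\delta|j(u)|\,du/u<\infty$.

*Horizontal sides.* Their contribution $f_1$ is holomorphic in $|\mathrm{Im}\,t|<\delta$, with $f_1=O(|t|^{-1})$ and $f_1'=O(|t|^{-2})$ at infinity. Put $W=\pi/\delta$, and integrate $f_1(z)W\coth W(z-t)$ around the strip $|\mathrm{Im}\,z|<\delta/2$. This gives

$$f_1(t)=\frac W\pi\int_{\mathbb R}\tanh\big(W(t-x)\big)\,\mathrm{Im}f_1(x+i\delta/2)\,dx,$$

with a density that is $O(x^{-2})$. The neurons with $|w|\le W$ form a symmetric path-connected family, bounded by $1$ in $|\mathrm{Im}\,t|\le\delta/4$. Use Property 1 to match $m$ derivatives on a grid of spacing $\delta/8$ covering $[0,T]$. This takes $O(m)$ neurons and leaves a $C^1$ error $O(m2^{-m})$. ∎

*Proof of Theorem 1(c), and of the last assertion of (b).* If leakage is absent, Lemmas 1(ii) and 2 give exact angles $\theta_{0,j}+tf_j(t)$ with $f_j$ analytic. Apply Lemma 3(ii) and (4).

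If $\Gamma=0$, then $\psi'(0)=0$, and Lemma 2 gives exact angles $\theta_{0,j}+t\Phi_j(\sqrt t)$ with $\Phi_j$ analytic. Apply Lemma 3(iii) and (4). ∎

### 3.1 Immediate leakage

*Proof of Theorem 1(a), lower bounds.* For any model, $Q\otimes I$ annihilates the initial purified vector, and $|\theta(t)-\theta_0|_1\le nt$. Hence

$$z(t):=\mathrm{Tr}\,Q\sigma(t)\le n^2t^2/4 .$$

On the other hand, $\mathrm{Tr}\,Q\rho(t)=\Gamma t+O(t^2)$. Comparing the two at $t_*=2\Gamma/n^2$ gives $E\ge\Gamma^2/n^2-O(n^{-4})$.

On $[0,t_*]$ we have $\|\sigma-\rho_0\|_1\le2\Gamma/n$. Therefore

$$\chi(t):=-\mathrm{Tr}\,Q\big(\dot\sigma-\mathcal L(\sigma)\big)=\Gamma-\dot z+O(1/n).$$

Integration by parts yields

$$\int_0^{t_*}(t_*-t)\chi\,dt\ge\frac{\Gamma t_*^2}2-\frac{n^2t_*^3}{12}-O(t_*^2/n)=\Big(\frac\Gamma3-O(1/n)\Big)t_*^2 .$$

By Cauchy–Schwarz, $\int_0^{t_*}\chi^2\,dt\ge(1-O(1/n))\,\Gamma^2t_*/3$. The residual is traceless, so its trace norm is at least $2|\chi|$. This gives $R\ge(1-O(1/n))\,8\Gamma^3/(3n^2)$. ∎

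*Proof of Theorem 1(a), upper bounds.* We isolate the singularity in one gate, compute the error caused by modifying its angle, and then optimize the modification.

*Step 1.* By Lemma 1(i), $\psi'(0)$ is orthogonal to $\psi(0)$ and has norm $\sqrt\Gamma$. Choose a traceless Hermitian involution $P$ with $-iP\psi(0)=\psi'(0)/\sqrt\Gamma$. Then $\phi(s)=e^{i\sqrt\Gamma sP}\psi(s)$ satisfies $\phi'(0)=0$. By Lemma 2, a fixed circuit prepares $\phi(\sqrt t)$ with angles $\theta_{0,j}+t\Phi_j(\sqrt t)$.

Append the gate $e^{-ixP}$, and call the reduced state $S(x,t)$. Then $\rho(t)=S(x_*,t)$ with $x_*=\sqrt{\Gamma t}$. By Lemma 1(i),

$$S(x,t)=\rho_0+\Delta\sin^2x+Z(x,t),\qquad\|\Delta\|_1\le2,\qquad Z(x,0)=0 .$$

Since $\phi(\sqrt t)$ is $C^1$, the derivatives $\partial_x^j\partial_tZ$ are bounded and $\partial_x^jZ=O(t)$, for $j\le2$.

*Step 2.* Put $\eta=2\Gamma/n$ and $\tau=\Gamma t/\eta^2$, so that $x_*=\eta\sqrt\tau$. Fix $v\in C^1[0,\infty)$ such that $v-\tau^{-1/2}$ and its derivative decay exponentially at infinity. Give the last gate the angle $2x=t\,n\,v(\tau)$, which means $x=\eta\tau v$. Set

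$$y(\tau)=\tau^2v^2-\tau,\qquad\text{so that}\qquad x^2-x_*^2=\eta^2y .$$

Both $|x-x_*|$ and $t|\dot x-\dot x_*|$ are $O(\eta e^{-c\tau})$, and $t\dot x_*$ is bounded. Hence $Z(x,t)-Z(x_*,t)$ is $O(\eta^3e^{-c\tau})$, and its time derivative is $O(\eta e^{-c\tau})$. Also, $\sin^2x$ is an entire function of $x^2$ with derivative $1$ at $0$. For $\sigma=S(x,t)$ it follows that

$$\sigma-\rho=\eta^2y(\tau)\Delta+O(\eta^3e^{-c\tau}),\qquad\dot\sigma-\mathcal L(\sigma)=\Gamma y'(\tau)\Delta+O(\eta e^{-c\tau}),$$

with constants depending on $v$. Consequently

$$E\le\frac{4\Gamma^2}{n^2}\big(\max|y|+o(1)\big),\qquad R\le\frac{16\Gamma^3}{n^2}\Big(\int_0^\infty y'^2\,d\tau+o(1)\Big).\tag{6}$$

*Step 3.* For $0<\delta\le1$, define

$$y_\delta(\tau)=\begin{cases}\tau^2-\tau,&\tau\le\frac12,\\ -\frac14e^{-\delta(\tau-1/2)^2},&\tau\ge\frac12,\end{cases}\qquad v_\delta=\frac{\sqrt{\tau+y_\delta}}{\tau}.$$

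Then $\max|y_\delta|=1/4$ and $\int y_\delta'^2=1/6+O(\sqrt\delta)$. The function $v_\delta$ is $C^1$, equals $1$ on $[0,1/2]$, and then decreases to $0$. To see the last point, put $u=\tau-1/2\ge0$ and note that

$$\tau^3(v_\delta^2)'\le-u+\tfrac12u\tau\delta e^{-\delta u^2}\le0 .$$

Write $v_\delta=v_1+v_2$, where

$$v_1(\tau)=\pi^{-1/2}\int_0^\delta e^{-\lambda\tau}\lambda^{-1/2}d\lambda .$$

The measure defining $v_1$ has mass at most $2\sqrt\delta$. The remainder satisfies $v_2,v_2'=O(e^{-\delta\tau})$ and $\int|v_2'|\le1+2\sqrt\delta$.

Extend $v_2'$ continuously to the negative axis, with bounded support there and additional $L^1$ norm less than $\sqrt\delta$. In the formula $v_2(\tau)=-\int\mathbf 1_{\{u>\tau\}}v_2'(u)\,du$, replace the indicator by $\frac12(1-\tanh W(\tau-u))$ with $W$ large. Then replace the integral by a finite Riemann sum. We obtain

$$\hat v_2=\sum_i\tfrac{c_i}2\big(1-\tanh W(\tau-\tau_i)\big),\qquad c_i\in\mathbb Q,\qquad\sum_i|c_i|\le1+3\sqrt\delta ,$$

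as close to $v_2$ as we wish in the norm $\sup_{\tau\ge0}e^{\delta\tau/2}(|f|+|f'|)$. We may therefore take $v=v_1+\hat v_2$ in Step 2, with $\max|y|\le1/4+\delta$ and $\int y'^2\le1/6+O(\sqrt\delta)$.

Let $n$ run through an arithmetic progression on which all $nc_i/2$ are integers. Then $n\hat v_2$ is exactly a network with at most $(1+3\sqrt\delta)n$ neurons.

Apply Lemma 3 with $m=\lceil\log^2n\rceil$, using part (i) for $nv_1$ and part (iii) for the $\Phi_j(\sqrt t)$. This costs $36\sqrt\delta\,n+O(\log^4n)$ neurons. By (4), the additional error is smaller than any power of $1/n$.

Thus (6) is achieved with $(1+39\sqrt\delta+o(1))n$ neurons. Monotonicity in the number of neurons handles the other values of $n$. Letting $\delta\to0$ gives the constants $4\Gamma^2\cdot\frac14$ and $16\Gamma^3\cdot\frac16$. ∎

### 3.2 Delayed leakage

Let $h_\lambda(t)=(1-e^{-\lambda t})/\lambda$. The construction rests on the identity

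$$h_\lambda-h_{2\lambda}=\frac{(1-e^{-\lambda t})^2}{2\lambda}.\tag{7}$$

Summed over $m$ dyadic values of $\lambda$, it approximates $h_\lambda$ by $m$ squares with error $O(2^{-m})$, although $h_\lambda$ has a simple zero at $t=0$.

A *coin* is a model with a marked qubit. Its *bias* is the probability of finding that qubit in $|1\rangle$. Products and averages of two biases are again biases, at the cost of a few constant gates and qubits.

**Lemma 4.** *Let $c_0>0$, and let $\kappa$ be a sufficiently large power of two. For all large $m$, there is a coin with $O(m\log m)$ neurons and $O(\log m)$ qubits whose bias vanishes at $0$ and is within $e^{-cm}$ of $p(t)=c_0t^2h_\kappa(t)$ in $H^1(0,T)$.*

*Proof.* Put $k_0=\lceil9\log_2m\rceil$. By (7), $p=\frac12(p_1+p_2)+c_0t^2h_{2^m}$, where

$$p_1=2c_0t^2\big(h_\kappa-h_{2^{k_0}}\big),\qquad p_2=c_0\sum_{k=k_0}^{m-1}2^{-k}\big[t(1-e^{-2^kt})\big]^2 .$$

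The last term of $p$ is $O(2^{-m})$ in $C^1$. It suffices to construct coins for $p_2$ and $p_1$.

*The coin for $p_2$.* Let $F(t,z)=\sin\big(2tz/(1+z)\big)$, so that $\partial_zF(t,0)=2t$. For $\beta>0$ and $\lambda\ge0$,

$$F(t,\beta e^{-\lambda t})=\sin\vartheta(t),\qquad\vartheta(t)=t\big[1-\tanh\big(\tfrac12\lambda t-\tfrac12\log\beta\big)\big].\tag{8}$$

Fix $k$, and put $M_k=\lceil32m/k\rceil$. By Property 2, the Hahn–Banach theorem and Carathéodory's theorem, there are at most $M_k+2$ nodes $\beta_j\in[0,2^{-k/4}]$ and real weights $a_j$ with

$$\sum_ja_jP(\beta_j)=P'(0)\quad(\deg P\le M_k),\qquad\sum_j|a_j|\le2M_k^2\,2^{k/4}.$$

The coefficient of $z^l$ in $F$ is $O(2^l)$ in $C^1[0,T]$. Hence

$$\tfrac12\sum_ja_j\big[F(t,\beta_j)-F(t,\beta_je^{-2^kt})\big]$$

approximates $t(1-e^{-2^kt})$ with $C^1$ error at most

$$CM_k^2\,2^{k/4}\sum_{l>M_k}l\,2^k\big(2^{1-k/4}\big)^l\le CM_k^3\,2^{5k/4}\,2^{-4m}\le2^{-2m}.$$

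Here we used $2^{1-k/4}\le2^{-k/8}$ for $k\ge8$. A node $\beta_j=0$ contributes nothing and is discarded.

Collect these approximations for all $k$. The functions $t(1-e^{-\lambda t})$ are bounded in $C^1$ uniformly in $\lambda$. Therefore $p_2$ is within $O(2^{-2m})$ in $C^1$ of $\|A(\sin\vartheta_j)_j\|^2$, where $A$ is a real matrix with one row for each $k$. The angles $\vartheta_j$ have the form (8), and their number is $O(\sum_kM_k)=O(m\log m)$. For large $m$, the columns $A_j$ satisfy

$$\sum_j\|A_j\|\le C\sum_{k\ge k_0}M_k^2\,2^{-k/4}\le Cm^{-1/4}\le1 .$$

We realize this quadratic form by a linear combination of unitaries [20]. Discard zero columns, and let $\pi_j$ be probabilities proportional to $\|A_j\|$. Prepare the state

$$\sum_j\sqrt{\pi_j}\,|j\rangle\otimes\big(\cos\vartheta_j|0\rangle+\sin\vartheta_j|1\rangle\big).$$

The rotation controlled on $j$ is $\big(e^{-i\vartheta_j\sigma_y/2}Z_j\big)^2$, where the constant gate $Z_j$ applies $\sigma_z$ unless the index is $j$. It uses four neurons.

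The matrix $B=A\,\mathrm{diag}(\pi_j^{-1/2})$ has Hilbert–Schmidt norm $\sum_j\|A_j\|\le1$. So $B^\dagger B\otimes|1\rangle\langle1|$ is a measurement effect, and a constant unitary records it in a fresh qubit. Its probability is $\|A(\sin\vartheta_j)_j\|^2$, which vanishes at $t=0$.

*The coin for $p_1$.* Put $J=2^{k_0}/\kappa$ and $y=e^{-\kappa t}$. Then $\kappa(h_\kappa-h_{2^{k_0}})=Y(y)^2$, where $Y(0)>0$ and

$$Y(y)^2=1-y-\frac{1-y^J}J=(1-y)\Big(1-\frac1J\sum_{j=0}^{J-1}y^j\Big)=(1-y)^2\sum_{j=0}^{J-2}\frac{J-1-j}J\,y^j .$$

The Taylor coefficients of $\sqrt{1-z}$ have absolute sum $2$. The middle factorization therefore shows that the coefficients $Y_l$ of $Y$ satisfy $\sum_l|Y_l|\le4$.

By the last factorization and Property 2, $Y$ is holomorphic on $|y|\le1+1/J$. By the first expression, $|Y|\le2$ there. Hence $|Y_l|\le2(1+1/J)^{-l}$. Splitting the sum at $l=J^2$ gives, for large $m$,

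$$\sum_l|Y_l|\,e^{l/J^2}\le4e+o(1)\le12 .$$

Take $a=1/(\kappa J^2)$. The functions in Lemma 3(i) form a Banach algebra under the total variation norm of $\mu$. In this algebra, $Y(e^{-\kappa t})$, $1-e^{-t}$ and $(1-e^{-t})/t$ have norms at most $12$, $3$ and $2$, respectively. Define

$$u(t)=\tfrac1{72}(1-e^{-t})\,Y(e^{-\kappa t}).$$

Then $u$ has norm at most $1/2$ and $u/t$ has norm at most $1/3$. The power series of $\arcsin$ shows that $2\arcsin(u)/t$ has norm at most $1$.

Since $\log(1/a)=O(\log m)$, Lemma 3(i) and (4) give a one-gate coin with $O(m\log m)$ neurons. Its bias vanishes at $0$ and is exponentially close to $u^2$. Finally,

$$p_1=u^2\cdot\frac{2\cdot72^2c_0}\kappa\Big(\frac t{1-e^{-t}}\Big)^2 .$$

For large $\kappa$, the second factor is analytic with values in $(0,1)$. Lemma 3(ii) supplies a one-gate coin for it. ∎

*Proof of Theorem 1(b), upper bound.* We write $\rho(t)$ as a mixture, governed by the coin of Lemma 4, of two states with analytic purifications.

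Call $i$ *odd* if $q_i$ vanishes at $0$ to odd order. Since $\Gamma=0$, that order is at least three. Let $q$ be the sum of the odd eigenvalues. Then $q<1$ on $[0,T]$, because an eigenvalue that is positive at $0$ stays positive. Choose $c_0>0$ with $q\le c_0t^3/2$, and put

$$\zeta=\frac{h_\kappa}t,\qquad r_i=\begin{cases}\zeta,&i\text{ odd},\\ \zeta\,\dfrac{c_0t^3-q}{1-q},&\text{otherwise.}\end{cases}$$

For large $\kappa$ we have $0<r_i<1$ on $(0,T]$. Moreover, $\sum_ir_iq_i=c_0t^3\zeta=p$. Thus

$$\rho=(1-p)\rho_a+p\rho_b,$$

where the states $\rho_a$ and $\rho_b$ have eigenvectors $u_i$ and eigenvalues $(1-r_i)q_i/(1-p)$ and $r_iq_i/p$, respectively.

At $t=0$, the function $1-\zeta$ has order one, while $p$ and $c_0t^3-q$ have order three. So all these eigenvalues have even order at $0$, and they are positive for $t>0$. Both states therefore have purifications analytic in $t$.

By Lemmas 2 and 3(ii), they can be prepared in separate registers with $O(m)$ neurons and $H^1$ error $O(e^{-cm})$. Swap the two registers under the control of the coin. The output equals $\rho_0$ at $t=0$ and is within $O(e^{-cm})$ of $\rho$ in $H^1$. Take $m=\lfloor cn/\log n\rfloor$. ∎

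*Proof of Theorem 1(b), lower bound.* The idea is that the model remains positive at negative times, while $g$ changes sign.

Write each nonconstant neuron as $\pm\tanh w(t-t_c)$ with $w>0$, and call $|t_c|+1/w$ its *scale*. Among the $n+1$ intervals $(n^{-3j-3},n^{-3j}]$, $1\le j\le n+1$, at least one contains no scale. Denote it by $(r/n^3,r]$.

A neuron of scale at least $r$ is holomorphic and bounded by $3$ on $|t|\le r/4$. Indeed, if $1/w\ge r/2$, its argument has imaginary part at most $1/2$ in modulus. Otherwise $|t_c|>r/2$, and its argument has real part at least $1/2$ in modulus.

A neuron of scale at most $r/n^3$ is within $2e^{-n^3/8}$ of a constant $\pm1$ for $t\ge r/16$. Replace all such neurons by these constants, and call the new output $\hat\sigma$.

On $|t|\le r/4$ the new angles satisfy $|\theta-\theta_0|_1\le3nr/4\le1$. Hence

$$D(t)=\mathrm{Tr}\,\Pi(t)\hat\sigma(t)-g(t)$$

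is holomorphic there, with a bound independent of the model. On $[r/16,r/8]$ we have $|D|\le C(E+ne^{-n^3/8})$.

For negative real $t$, both $\Pi(t)$ and $\hat\sigma(t)$ are positive semidefinite. Lemma 1(iii) therefore gives $D(-r/8)\ge-g(-r/8)\ge cr^\nu$. By Property 3,

$$E+ne^{-n^3/8}\ge c\,r^{\nu/\omega}\ge e^{-Cn\log n}.$$

This proves the bound for $E_n$, and (3) gives it for $R_n$. ∎

### 3.3 Comparison with rational approximation

It is instructive to set Theorem 1(b) beside the sharp result for fractional powers.

**Theorem (Stahl [13]).** *For noninteger $\alpha>0$, the best uniform approximation of $t^\alpha$ on $[0,1]$ by rational functions of degree $n$ has error asymptotic to $4^{1+\alpha}|\sin\pi\alpha|\,e^{-2\pi\sqrt{\alpha n}}$.*

This does not by itself limit a purification ansatz, whose amplitudes can be chosen in many ways. The next theorem shows that, for rational activations, this freedom does not remove the barrier. It also shows that superpolynomial convergence in the delayed regime requires superpolynomial slopes, in contrast with Theorem 1(c).

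**Theorem 2.** *Suppose that leakage is delayed and $n$ is large. The following bounds hold for every circuit and any number of ancillas.*

*(i) If tanh is replaced in (2) by a fixed real rational function bounded on $\mathbb R$, then $E\ge e^{-C\sqrt n}$.*

*(ii) With the tanh activation and all slopes bounded by $W$, we have $E\ge(n+W)^{-C}$.*

*Proof.* (i) Suppose $E\le\varepsilon=e^{-\Lambda}$ with $\Lambda\ge\sqrt n$. Regard $\mathrm{Tr}\,\Pi(t)\sigma-g(t)$ as a function of $(t,\theta)$, and take its Taylor polynomial of total degree $2\nu-1$ at $(0,\theta_0)$. Substitute $\theta=\theta(t)$.

The result is a rational function $D(t)$ of degree at most $Cn$, since a fixed power of the product of the neurons' denominators is a common denominator. By the derivative estimate of Section 2, the Taylor remainder is at most $C(n|t|)^{2\nu}$ for real $|t|\le1$, independently of the circuit.

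Set $t_0=\varepsilon^{3/(4\nu)}$ and $t_1=\varepsilon^{1/(2\nu)}/n$. For $t\in[t_0,t_1]$ we have $|D(t)|\le C\varepsilon$. Positivity gives

$$D(-t)\ge ct^\nu-C\varepsilon\ge c'\varepsilon^{3/4}.$$

Since $\log(t_1/t_0)\ge\Lambda/(5\nu)$, Property 4 yields $c\Lambda^2\le Cn$.

(ii) Every scale is at least $r=1/(n+W)$. Repeat the proof of the lower bound in Theorem 1(b) with this $r$. No neuron has to be replaced, and we obtain $E\ge cr^{\nu/\omega}$. ∎

For the trace-distance error, a change of the network's input removes all these obstructions.

**Proposition 1.** *Replace $t$ by $\sqrt t$ on the right-hand side of the angle formula in (2). Then, for every $\mathcal L$ and $\rho_0$, a fixed circuit achieves $E\le e^{-cn}$ for large $n$, with slopes $O(n)$.*

*Proof.* Apply Lemmas 1(i), 2 and 3(ii) in the variable $s=\sqrt t$. ∎

These results refine the training recipe of [4]:

- Compute the leakage function (5) first. If it vanishes identically, keep a sufficiently expressive circuit and add neurons.
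- If $\Gamma>0$, the original ansatz needs $(1+o(1))\,\Gamma/\sqrt\varepsilon$ neurons to reach error $\varepsilon$. Adding qubits beyond $K_A=K_S$ does not improve even the constant.
- Whenever leakage is present, using $\sqrt t$ as the input restores exponential convergence of the state with moderate slopes.

## 4 Results

We illustrate the three regimes with qubit dynamics. The values below follow from Theorem 1 and involve no simulation.

### 4.1 Example with dephasing

The benchmark of [4] has $H=\pi\sigma_z$ and $L=\sqrt\gamma\,\sigma_z$, with $\gamma=1/2$. The initial angles used there entangle the system with its ancilla. Thus $\rho_0$ has full rank, $Q=0$, and the benchmark belongs to the exponential regime (c).

For a pure initial state of the same equation, $\Gamma=\gamma(1-\langle\sigma_z\rangle^2)$. Starting from $|+\rangle$, we have $\Gamma=1/2$. In terms of $n_w=2n$, this gives

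$$E_n\sim\frac1{n_w^2},\qquad\inf\int_0^T\mathcal C\,dt\sim\frac4{3n_w^2}.$$

Neither constant depends on $T$ or on the Hamiltonian. The lower bound for the residual comes entirely from the interval $[0,2\Gamma/n^2]$, which a fixed time grid eventually fails to resolve.

### 4.2 Example with delayed leakage

Now take $H=\frac\Omega2\sigma_x$ with $\Omega\ne0$, $L=\sqrt\gamma\,\sigma_z$ and $\rho_0=|0\rangle\langle0|$. Then $\ell(t)=\gamma\sin^2\Omega t$, so leakage is delayed and $\nu=3$.

For this driven qubit, the optimal error with tanh neurons is $\exp(-n^{1+o(1)})$. With a bounded rational activation it is at least $\exp(-C\sqrt n)$. With tanh neurons of polynomially bounded slopes it is at least $n^{-C}$.

## 5 Conclusions

The accuracy attainable by the QNN–CNN ansatz is controlled by how the solution leaves the support of its initial state. Immediate leakage imposes an inverse-square law whose constants depend only on $\Gamma$. Without leakage, unit-weight networks converge exponentially. With delayed leakage, logarithmically many ancillas give almost exponential convergence, which is impossible for bounded rational activations.

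Some questions remain open. The two bounds in Theorem 1(b) differ by a factor $\log^2n$ in the exponent. We do not know whether $e^{-c\sqrt n}$ is optimal there for a fixed circuit, and we claim no lower bound in regime (c). Finally, the theorems concern the best model over all circuits and weights, and do not address whether gradient descent finds it.
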